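# A Short Elementary Proof of the Convergence Theorem for DPCopula

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DPCopula, due to Li, Xiong and Jiang, generates differentially private synthetic data from noisy margins and a noisy Gaussian copula. Its convergence theorem has two parts. First, when the limiting margins are continuous, joint distributions converge exactly when their margins and copulas do. Second, the output of DPCopula-Kendall converges to the data distribution. The original proof takes the first part from the literature and derives the second from it and from further cited results. We prove both parts directly. Both directions of the equivalence follow from a single use of the classical Lipschitz bound for copulas. One fourth-moment count controls the sampling error of both the margins and Kendall's τ. The output converges almost surely for independent records with continuous margins and nonsingular Gaussian dependence, provided the histogram bins are refined and the total histogram noise is $o(n)$. Examples show that neither part survives if continuity is dropped.

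## 1. INTRODUCTION

Differentially private synthetic data lets analysts pose any number of queries after a single release. In many dimensions a noisy joint histogram serves this purpose poorly, because most of its cells are nearly empty. DPCopula [8] instead releases one histogram per attribute and one correlation per pair of attributes, and combines them through a Gaussian copula.

The main theoretical result supporting the method is [8, Theorem 4.3]. It states that the noisy joint distributions converge to the data distribution if and only if the noisy margins converge in distribution and the noisy copulas converge pointwise. Its proof argues that all of these convergences hold for DPCopula-Kendall. That proof invokes a limit theorem of Lindner and Szimayer [9] twice, once in each direction. It also takes as given an analysis of private histograms [14], the consistency of the sample Kendall's τ, and the formula linking τ to the Gaussian correlation.

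We read the theorem with the continuous margins that [8, Section 3.2] requires, and with $[0,1]^m$ in place of the misprint $[0,1]^2$.

**Our contributions.** We give a complete proof that uses none of these results and none of the lemmas of [8]. It needs only textbook measure theory.

1) We prove the equivalence for arbitrary copulas from one estimate, which yields both directions at once (Theorem 4.1(a)). Because coordinates may be infinite, continuous margins map onto the whole closed cube. No step is needed to extend the convergence of the copulas or to make it uniform. The same lines give the correct statement for discontinuous margins.

2) We prove that DPCopula-Kendall converges almost surely for independent records with continuous margins and nonsingular Gaussian dependence (Theorem 4.1(b)). The argument in [8] treats the correlations only in probability. We make explicit the two conditions on the histograms that [8] leaves implicit, and verify them for suitable bins under Laplace and Fourier perturbation.

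3) We show that both conclusions can fail for discrete margins. For the second, this happens on arbitrarily large domains.

## 2. RELATED WORK

**Convergence of copulas.** The equivalence is due to Lindner and Szimayer [9]. Sempi [11] also studies the relation between weak convergence and convergence of copulas. The Lipschitz bound is classical [10], and as we recall it also drives the proof in [9], together with a density argument. Our proof of the equivalence is therefore a compression of the classical argument and not a new method. We have not compared it line by line with [9] or [11].

**Rank correlation.** The sign probability for two correlated Gaussians goes back to Sheppard [12], and its consequence for Kendall's τ is surveyed in [7]. The strong law for averages over pairs is due to Hoeffding [6]. We reprove the cases we need, using the familiar rotation argument and Cantelli's fourth-moment method.

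**Differentially private histograms and copulas.** Wasserman and Zhou [14] analyze histograms with Laplace noise. The implementation in [8] uses the Fourier method EFPA [1], although its framework allows any private histogram. Asghar et al. [2] adapt the Gaussian copula approach to categorical attributes. Wang, Feldman and Reiter [13] study private inference for copula correlations and note that ties bias estimates based on Kendall's τ. Our second counterexample is an instance of that bias.

## 3. PRELIMINARIES

The number of attributes $m\ge2$ and the privacy budgets are fixed throughout. Inequalities between vectors are coordinatewise. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $X^1,\dots,X^n$ | original records, in $\mathbb R^m$ |
| $H,\ F_j,\ C$ | joint distribution function, $j$th margin, copula |
| $\tilde H_n,\ \tilde F_{jn},\ \tilde P_n$ | noisy joint distribution, margin, correlation matrix |
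| $h,\ \tilde h,\ B_n$ | exact counts, noisy counts, number of bins of a histogram |
| $\epsilon_1,\ \epsilon_2$ | budgets for the margins and for the correlations |
| $\Phi$ | standard normal distribution function |
| $\Rightarrow$ | convergence in distribution |

### 3.1 Differential Privacy

An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if adding or removing a record changes the probability of any set of outputs by a factor of at most $e^\epsilon$. If such a change moves a vector statistic by at most $\Delta$ in $\ell_1$ norm, then adding independent Laplace noise of scale $\Delta/\epsilon$ to its coordinates is $\epsilon$-DP. The budgets of successive releases add, and post-processing uses no budget [5]. The convergence proof does not rely on these facts.

### 3.2 The Copula function

DEFINITION 3.1 (COPULA). *A copula is a function $C(u)=\Pr[U\le u]$ on $[0,1]^m$, where each coordinate of the random vector $U$ is uniform on $[0,1]$.*

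The events $\{U\le u\}$ and $\{U\le v\}$ can differ only when some $U_j$ lies between $u_j$ and $v_j$. The union bound gives

$$|C(u)-C(v)|\le\sum_{j=1}^m|u_j-v_j|. \tag{1}$$

For a distribution function $F$ and $0<u<1$, put $F^{-1}(u)=\min\{x:F(x)\ge u\}$. Then $F^{-1}(u)\le x$ exactly when $u\le F(x)$. Hence

$$\big(F_1^{-1}(U_1),\dots,F_m^{-1}(U_m)\big)\ \text{ has distribution function }\ C\big(F_1(x_1),\dots,F_m(x_m)\big). \tag{2}$$

DEFINITION 3.2 (GAUSSIAN COPULA). *For a positive definite correlation matrix $P$, the copula $C_P$ is the distribution function of $(\Phi(Z_1),\dots,\Phi(Z_m))$, where $Z\sim N(0,P)$.*

Positive definiteness is also part of the definition in [8].

**Convergence in distribution.** We evaluate distribution functions on $[-\infty,\infty]^m$ and use two textbook facts (see [3, Section 29]).

- If $H_t\Rightarrow H_0$, then $H_t(x)\to H_0(x)$ whenever no $x_j$ is a jump point of the $j$th margin of $H_0$. This holds because the set $\{y\in\mathbb R^m:y\le x\}$ then has a boundary of probability zero.
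- If $H_t\to H_0$ on a dense subset of $\mathbb R^m$, then $H_t\Rightarrow H_0$. This holds because distribution functions are monotone.

**Almost sure convergence.** For any random variables $Y_n$ and any $p>0$,

$$\sum_n E|Y_n|^p<\infty\quad\text{implies}\quad Y_n\to0\text{ almost surely}, \tag{3}$$

since $\sum_n|Y_n|^p$ is then almost surely finite.

## 4. DPCOPULA

We recall the algorithm and prove the convergence theorem. We then check the histogram conditions for concrete mechanisms and discuss discrete attributes.

### 4.1 DPCopula-Kendall

**Algorithm 1** DPCopula-Kendall [8]

**Input:** records $X^1,\dots,X^n$ with $n\ge2$, and budgets $\epsilon_1,\epsilon_2$.
**Output:** $n$ synthetic records.

1. For each attribute $j$, compute an $(\epsilon_1/m)$-DP histogram $\tilde h$. Set negative counts to zero and normalize. Place the mass of each bin anywhere inside that bin, and call the resulting distribution function $\tilde F_{jn}$. If no count is positive, choose $\tilde F_{jn}$ arbitrarily.
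2. For each $j<k$, compute
$$\hat\tau_{jk}=\binom n2^{-1}\sum_{a<b}\operatorname{sign}(X^a_j-X^b_j)\operatorname{sign}(X^a_k-X^b_k).$$
Obtain $\tilde\tau_{jk}$ by adding independent Laplace noise of scale $4\binom m2/((n+1)\epsilon_2)$.
3. Let $\tilde P_n$ be the symmetric matrix with unit diagonal and off-diagonal entries $\sin(\frac\pi2\tilde\tau_{jk})$. If it is not positive definite, repair it to a positive definite correlation matrix. The repair rule will not matter.
4. Draw each synthetic record independently as $(\tilde F_{jn}^{-1}(\Phi(Z_j)))_{j\le m}$, with $Z\sim N(0,\tilde P_n)$.

By (2), given the outcome of steps 1–3, a synthetic record has distribution function

$$\tilde H_n(x)=C_{\tilde P_n}\big(\tilde F_{1n}(x_1),\dots,\tilde F_{mn}(x_m)\big).$$

**Privacy Properties.** The sensitivity bound behind step 2 also has a short proof. When a record is added, the new pairs form a fraction $2/(n+1)$ of all pairs. If $w\in[-1,1]$ is their average contribution, then $\hat\tau_{jk}$ changes by $\frac2{n+1}|w-\hat\tau_{jk}|\le\frac4{n+1}$.

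By Section 3.1, the algorithm is therefore $(\epsilon_1+\epsilon_2)$-DP on datasets of at least $n$ records, provided the noise scale, the bins and the output size are set from this public lower bound $n$. The proviso is needed because the exact size is itself private when records can be added or removed [4].

### 4.2 Convergence properties of DPCopula

The statements about the algorithm use three assumptions.

- **(D) Data.** The records $X^1,X^2,\dots$ are independent, with common distribution function $H(x)=C_P(F_1(x_1),\dots,F_m(x_m))$. Each $F_j$ is continuous and $P$ is positive definite.
- **(B) Bins.** For each attribute and each $n$, the bins are finitely many nonrandom intervals that partition $\mathbb R$. The largest probability of a bin tends to $0$.
- **(N) Noise.** For each attribute, $\|\tilde h-h\|_1/n\to0$ almost surely.

Assumption (D) is the model of [8]. Some refinement of the bins, as in (B), is unavoidable: two margins that give the same mass to every bin produce identically distributed histograms. Section 4.3 shows how to meet (B) and (N) without knowing the margins.

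Three lemmas prepare part (b) of Theorem 4.1. Part (a) does not use them.

LEMMA 4.1 (CONVERGENCE OF PAIR AVERAGES). *Let $X^1,X^2,\dots$ be independent and identically distributed, and let $f_n$ be measurable functions with $|f_n|\le1$. Then, almost surely,*

$$Y_n=\binom n2^{-1}\sum_{a<b}\big(f_n(X^a,X^b)-Ef_n(X^1,X^2)\big)\to0.$$

PROOF. Expand $Y_n^4$. A product of four summands has mean zero if one of its four index pairs is disjoint from the other three. Otherwise the pairs form a multigraph with four edges and at most two components, so they involve at most six indices. There are $O(n^6)$ such products, each at most $16$ in absolute value. Thus $EY_n^4=O(n^6/n^8)=O(n^{-2})$, and (3) applies. □

LEMMA 4.2 (CONVERGENCE OF THE PRIVATE MARGINS). *Under (D), (B) and (N), almost surely $\tilde F_{jn}\Rightarrow F_j$ for every $j$.*

PROOF. For a nonrandom union of bins $W_n$, let $g(W_n)$ be the sum of its noisy counts after negative counts are set to zero. Zeroing moves no count further from its true value, so $g(W_n)$ is within $\|\tilde h-h\|_1$ of the exact count. Lemma 4.1 with $f_n(y,z)=\frac12(1_{W_n}(y_j)+1_{W_n}(z_j))$, together with (N), gives

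$$g(W_n)/n-\Pr[X^1_j\in W_n]\to0\quad\text{almost surely.} \tag{4}$$

Fix a rational $x$. Let $S_n$ be the union of the bins contained in $(-\infty,x]$, and $T_n$ the union of those that meet it. Whenever $g(\mathbb R)>0$,

$$g(S_n)/g(\mathbb R)\le\tilde F_{jn}(x)\le g(T_n)/g(\mathbb R).$$

The sets $S_n$ and $T_n$ differ by at most one bin, so by (B) both have probability tending to $F_j(x)$. Applying (4) to $S_n$, $T_n$ and $\mathbb R$ gives $\tilde F_{jn}(x)\to F_j(x)$ almost surely. The claim follows because the rationals are countable and dense. □

LEMMA 4.3 (CONVERGENCE OF THE PRIVATE COPULA). *Under (D), almost surely $\tilde P_n\to P$ and $C_{\tilde P_n}\to C_P$ at every point of $[0,1]^m$.*

PROOF. By (2), we may represent two independent records as $(F_j^{-1}(\Phi(Z_j)))_j$ and $(F_j^{-1}(\Phi(Z'_j)))_j$, where $Z,Z'\sim N(0,P)$ are independent. Since $F_j$ is continuous, $F_j^{-1}\circ\Phi$ is strictly increasing. The difference of the two records therefore has the same signs as $V=(Z-Z')/\sqrt2\sim N(0,P)$.

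Write $P_{jk}=\cos\theta$ with $0<\theta<\pi$. The pair $(V_j,V_k)$ is distributed as the inner products of a standard planar Gaussian with two unit vectors at angle $\theta$. These have opposite signs on two wedges of angle $\theta$. By rotational symmetry,

$$\Pr[V_jV_k<0]=\theta/\pi. \tag{5}$$

Lemma 4.1 now gives $\hat\tau_{jk}\to1-2\theta/\pi$ almost surely. The added noise has second moment $O(n^{-2})$, so it tends to $0$ almost surely by (3). Hence $\sin(\frac\pi2\tilde\tau_{jk})\to\cos\theta=P_{jk}$. Positive definiteness is an open condition, so from some $n$ on no repair is made, and $\tilde P_n\to P$.

The densities of $N(0,\tilde P_n)$ then converge pointwise to that of $N(0,P)$. They are bounded by a constant times $e^{-\|z\|_2^2/(2m)}$, because $\det\tilde P_n\to\det P>0$ and no eigenvalue exceeds the trace $m$. Dominated convergence on the set $\{z:\Phi(z_j)\le u_j\text{ for all }j\}$ gives $C_{\tilde P_n}(u)\to C_P(u)$. □

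THEOREM 4.1 (CONVERGENCE OF DPCOPULA).

*(a) For $t=0,1,2,\dots$, let $C_t$ be a copula and let $F_{1t},\dots,F_{mt}$ be distribution functions. Put*

$$\mathbf F_t(x)=(F_{1t}(x_1),\dots,F_{mt}(x_m)),\qquad H_t=C_t\circ\mathbf F_t.$$

*Let $G$ be the set of $x\in[-\infty,\infty]^m$ such that no $x_j$ is a jump point of $F_{j0}$. Then $H_t\Rightarrow H_0$ if and only if $F_{jt}\Rightarrow F_{j0}$ for every $j$ and $C_t\to C_0$ pointwise on $\mathbf F_0(G)$. If $F_{10},\dots,F_{m0}$ are continuous, then $\mathbf F_0(G)=[0,1]^m$.*

*(b) Under (D), (B) and (N), Algorithm 1 satisfies $\tilde H_n\Rightarrow H$ almost surely.*

PROOF. (a) By Section 3.2, $H_t\Rightarrow H_0$ is the same as $H_t\to H_0$ on $G$. This includes convergence of the margins, by setting all coordinates but one to $+\infty$. So in either direction we may assume that the margins converge. Then (1) gives, for every $x\in G$,

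$$\big|H_t(x)-C_t(\mathbf F_0(x))\big|\le\sum_{j=1}^m\big|F_{jt}(x_j)-F_{j0}(x_j)\big|\to0. \tag{6}$$

Since $H_0(x)=C_0(\mathbf F_0(x))$, we have $H_t\to H_0$ at $x$ exactly when $C_t\to C_0$ at $\mathbf F_0(x)$. This proves the equivalence. A continuous $F_{j0}$ has no jumps and maps $[-\infty,\infty]$ onto $[0,1]$, which gives the last assertion.

(b) Apply (a) to each outcome in the probability-one event given by Lemmas 4.2 and 4.3. □

Part (a) is deterministic and does not require the approximating margins to be continuous. It therefore applies to every realization of the noisy margins and copulas in [8, Theorem 4.3], however they were produced.

### 4.3 Private marginal histograms

We verify (N) for two kinds of mechanism on $B=B_n$ bins. The positive constants $c$ and $K$ may depend on the privacy budget, but not on $n$ or the data.

**Laplace perturbation.** Add Laplace noise of scale at most $K$ to each count.

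**Fourier perturbation.** Expand $h$ in a real orthonormal basis. There are at most $B$ truncation levels, one of which discards nothing. Let $r_k$ be the $\ell_2$ norm of the coefficients discarded at level $k$. Choose $k$ with probability proportional to $e^{-cu_k}$, where the score satisfies $r_k\le u_k\le r_k+KB$. Add Laplace noise of scale at most $K\sqrt B$ to each retained coefficient and transform back. This is the scheme of EFPA [1] with its constants left unspecified.

LEMMA 4.4 (HISTOGRAM NOISE). *Condition (N) holds for Laplace perturbation if $B_n\log^2n=o(n)$, and for Fourier perturbation if $B_n^{3/2}\log^2n=o(n)$.*

PROOF. Put $s=\log^2n$. A Laplace variable exceeds $s$ times its scale in absolute value with probability $e^{-s}$. A given level with $r_k>KB+s$ is chosen with probability at most $e^{-cs}$, by comparison with the level that discards nothing.

Eventually $B\le n$, and $\sum_n n(e^{-s}+e^{-cs})<\infty$. By the Borel–Cantelli lemma, almost surely none of these events occurs for large $n$. Laplace perturbation then has $\|\tilde h-h\|_1\le KBs$. Fourier perturbation has

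$$\|\tilde h-h\|_1\le\sqrt B\,\|\tilde h-h\|_2\le\sqrt B\,(KB+s+KBs)=O(B^{3/2}s).\qquad\square$$

For example, cut $[-\log n,\log n]$ into $\lceil\sqrt n\,\rceil$ equal intervals and add the two tails as bins. Then (N) holds for both mechanisms. Condition (B) holds for every continuous margin, because its distribution function is uniformly continuous and its tail probabilities vanish. With these bins and either mechanism, Theorem 4.1(b) needs only assumption (D).

### 4.4 Discrete attributes

In [8], discrete attributes with large domains are treated as approximately continuous. The exact limit statements do not extend to discrete attributes.

**Convergence on the whole cube can fail.** Let every margin be the unit mass at $0$. Then $H_t=H_0$ for any choice of copulas, whether or not they converge. So $\mathbf F_0(G)$ cannot in general be replaced by $[0,1]^m$ in Theorem 4.1(a).

**The algorithm can fail to converge to $H$.** Take $m=2$ and any even $A\ge2$. Let both margins be uniform on $\{1,\dots,A\}$, joined by a Gaussian copula whose correlation satisfies $\cos\frac{\pi}{2A}<\rho<1$. Use one bin per value, with its mass placed at that value, and either mechanism of Section 4.3.

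Two records tie in the first attribute with probability $1/A$, so $|E\hat\tau_{12}|\le1-1/A$. By Lemma 4.1 and (3), the noisy correlation converges almost surely to a number $q$ with $|q|\le\cos\frac{\pi}{2A}<\rho$.

Consider the continuity point $x=(\frac{A+1}2,\frac{A+1}2)$ of $H$. By (4), both noisy margins tend to $\frac12$ there. By (5) and symmetry, a Gaussian copula with correlation $r$ takes the value $\frac12-\frac{\arccos r}{2\pi}$ at $(\frac12,\frac12)$. Using (1), almost surely

$$\tilde H_n(x)\to\frac12-\frac{\arccos q}{2\pi}<\frac12-\frac{\arccos\rho}{2\pi}=H(x).$$

## 5. CONCLUSIONS

The equivalence in the DPCopula convergence theorem follows from the single estimate (6). Under (D), (B) and (N), a fourth-moment count, rotational symmetry and dominated convergence show that DPCopula-Kendall meets its conditions almost surely. Continuity of the data margins cannot be dropped from either original claim. Like the analysis in [8], ours does not cover the maximum likelihood variant of the algorithm.
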